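# Nearly Tight Rates for Bilevel Reward Shaping from Independent Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reward shaping learns a token-level reward so that the language model trained on it produces correct outputs. RESHAPE (Liu et al., 2026) updates this reward from the independent rollouts already drawn for the policy, and states a rate of $\tilde O(K^{-1/2})$ for the squared hyper-gradient norm. We determine the best rate of any update that sees $K$ rollouts of the optimal lower-level policy, their correctness, and the reward model on their prefixes, but not the policy's likelihoods. We keep RESHAPE's Lipschitz and smoothness assumption. We fix a horizon of at least three tokens and a KL coefficient in $(0,1)$, and leave the vocabulary size and parameter dimension unrestricted. For discount factors $\gamma$ bounded away from zero, the minimax rate is
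$$\tilde\Theta\big(K^{-2/3}+(1-\gamma)^{8/7}K^{-2/7}\big).$$
Without discounting, the exponent $1/2$ can therefore be raised to $2/3$ and no further. For every fixed $\gamma<1$ the best exponent is $2/7$, and this lower bound also holds in the single-loop setting. If rollouts may fork from a sampled prefix, the optimal exponent is $2/3$ at every such discount.

## 1 Introduction

A verifier tells a language model whether a generated query is correct, but not which token caused an error. Liu et al. [1] address this by learning a dense reward, parameterized as a log-ratio of two language models. A lower-level problem trains a KL-regularized policy on that reward, and an upper-level problem adjusts the reward to make the policy correct. Their algorithm, RESHAPE, is inexpensive because the reward update reuses the policy's rollouts, all of which start from the prompt.

This reuse discards information. With a discount factor $\gamma<1$, the hyper-gradient contains covariances conditioned on intermediate prefixes, and independent rollouts need never share such a prefix. RESHAPE substitutes an average across rollouts for the conditional mean. We ask what the best possible use of the same kind of data can achieve.

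**Contribution statement.** All results concern the expected squared hyper-gradient norm in the model of Section 4. The horizon, the KL coefficient and the regularity constants are fixed there, and rates must hold for all vocabulary sizes and dimensions. The reward learner does not see the policy's likelihoods.

First, we prove a lower bound of $\tilde\Omega(K^{-2/3}+(1-\gamma)^{8/7}K^{-2/7})$ for every adaptive randomized learner with $K$ independent rollouts. The parameter space is unconstrained and the lower level is solved exactly. For fixed $\gamma<1$, the bound also holds when the policy takes one soft policy iteration step per reward update.

Second, we give an algorithm that matches the bound up to logarithms. Hence the rate $K^{-1/2}$ is attainable in this model exactly when $1-\gamma\lesssim K^{-3/16}$, again up to logarithms.

Third, we show that the second term is caused by the lack of shared prefixes. With forked rollouts, the minimax rate is $\tilde\Theta(K^{-2/3})$.

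## 2 Related works

**Reward shaping and bilevel reinforcement learning.** The log-ratio reward comes from implicit process reward models [2, 3], and the bilevel problem studied here is that of [1]. The hyper-gradient methods of [4, 5] need repeated visits to a state. Kudo et al. [6] avoid such visits by using the follower's policy and value functions, and Kusaka et al. [7] recover a linear follower reward from trajectories. Gaur et al. [8] train a second policy on a perturbed objective. The guarantees in [1, 4, 8] have order $K^{-1/2}$ up to logarithms. The need for two continuations of one state is a form of Baird's double sampling problem [9], and forking is the vine sampling of [10]. We quantify the optimization cost of doing without it.

**Lower bounds for stationary points.** Carmon et al. [11] and Arjevani et al. [12] treat generic gradient oracles, and the exponent $2/3$ appears in [12]. Pan and Yang [13] treat bilevel problems with noisy gradients of both levels. These bounds do not transfer directly to our setting, where the noise must come from sampling the policy and the objective is bounded. Boundedness rules out the confining quadratic of [11]. We use a hidden path as in [14, 15] and repeat it periodically, an idea used in [16]. We bound mutual information by a logarithmic Sobolev inequality, as in [17].

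**Gradient estimation.** Our algorithm uses recursive variance reduction [18] on a dyadic schedule [19]. It applies one-point gradient estimates [20] inside the span of surrogate gradients, as in guided evolution strategies [21]. It cancels normalizing constants with a Barker-type ratio [22].

## 3 Preliminaries

Subsection 3.1 restates the problem of [1]. Subsection 3.2 identifies the part of the hyper-gradient that independent rollouts miss.

### 3.1 Bilevel reward shaping

A prompt $x\sim\mathcal D$ is followed by a response $y=(a_0,\dots,a_T)$ over a finite vocabulary. The states are the prefixes $s_t=(x,a_0,\dots,a_{t-1})$ for $0\le t\le T+1$. A verifier returns $R(x,y)\in\{0,1\}$. The reference model $\pi_{\rm ref}$ and the reward model $\pi_\theta$ have full support.

The shaping reward of [1] adds $\gamma^{-t}\log(\pi_\theta/\pi_{\rm ref})(a_t|s_t)$ to the correctness reward. Its discounted sum, and the gradient of that sum, are
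$$U_\theta=\gamma^TR+\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)},\qquad \Psi_\theta=\nabla_\theta\log\pi_\theta(y|x).$$
We call $\Psi_\theta$ the score. Put $\beta_t=\beta\gamma^t$ and $\Delta=1-\gamma$. The bilevel problem is
$$\max_\theta J(\theta)=\gamma^TE^{q_\theta}[R],\qquad q_\theta=\arg\max_\pi E^\pi\Big[U_\theta-\sum_{t=0}^T\beta_t\log\frac{\pi(A_t|S_t)}{\pi_{\rm ref}(A_t|S_t)}\Big].$$
Its lower-level solution is the soft policy [1, Lemma 3]. With $V_\theta(s_{T+1})=U_\theta$,
$$V_\theta(s_t)=\beta_t\log\sum_a\pi_{\rm ref}(a|s_t)e^{V_\theta(s_ta)/\beta_t},\qquad q_\theta(a|s_t)=\pi_{\rm ref}(a|s_t)e^{(V_\theta(s_ta)-V_\theta(s_t))/\beta_t}.\tag{1}$$

### 3.2 Discounting conceals part of the hyper-gradient

The following is a rearrangement of the known hyper-gradient formula [1, 4].

**Lemma 1.** *Let $\varpi_0=\gamma^T$ and $\varpi_t=\Delta\gamma^{T-t}$ for $1\le t\le T$. These weights sum to one, and*
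$$\nabla J(\theta)=\frac1\beta\sum_{t=0}^T\varpi_t\,E^{q_\theta}\big[\operatorname{Cov}(R,\Psi_\theta\mid S_t)\big].$$

Two independent responses to one prompt give an unbiased estimate of the term $t=0$. The analogous estimate for $t\ge1$ needs two responses that share $t$ tokens. These terms have total weight $1-\gamma^T$.

## 4 Problem formulation

Fix $T\ge2$, $\beta\in(0,1)$, $\gamma_0\in(0,1)$ and $C,\bar C>0$, and let $\gamma\in[\gamma_0,1]$. Unless stated otherwise, hidden constants depend only on these five fixed numbers. The parameter $\theta$ ranges over a Euclidean space of any dimension. The regularity assumption is that of [1].

**Assumption 1.** *For every $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $C$-Lipschitz and has a $\bar C$-Lipschitz gradient.*

**Independent rollouts.** A learner interacts with an instance for $K$ rounds.

- In each round it chooses a parameter $\theta$. It also draws a fresh prompt or reuses an earlier one.
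- It receives a response from $q_\theta(\cdot|x)$, together with its correctness $R$.
- For every prefix $s$ received so far and every $\theta$ chosen so far, it may read $\pi_{\rm ref}(\cdot|s)$, $\pi_\theta(\cdot|s)$ and $\nabla_\theta\pi_\theta(\cdot|s)$.

It then outputs an arbitrary $\hat\theta$. This interface provides every quantity in RESHAPE's reward update, and it also allows old rollouts to be rescored. Define
$$\mathcal E(K,\gamma)=\inf_{\text{learners}}\ \sup_{\text{instances satisfying Assumption 1}}E\|\nabla J(\hat\theta)\|^2 .$$

**Single-loop rollouts.** In this variant the policy starts at $\pi_0=\pi_{\rm ref}$. After the learner chooses $\theta_k$, the policy takes one soft policy iteration step,
$$\pi_{k+1}(a|s_t)\propto\pi_{\rm ref}(a|s_t)\exp\big(V^{\pi_k}_{\theta_k}(s_ta)/\beta_t\big),$$
where $V^\pi_\theta(s_t)=E^\pi[U_\theta-\sum_{i\ge t}\beta_i\log(\pi/\pi_{\rm ref})(A_i|S_i)\mid s_t]$. The learner then draws a nonempty batch from $\pi_{k+1}$. It may draw $K$ responses in total.

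**Forked rollouts.** In this variant a round may instead return a completion, under $q_\theta$, of any prefix received earlier.

## 5 Algorithm

The algorithm estimates the term $t=0$ of Lemma 1 directly. It then finds a low-dimensional subspace that nearly contains the remainder, and measures $\nabla J$ in that subspace by perturbing $\theta$.

**Gradient differences.** For a pair $\mathbf y=(y_1,y_2)$ of responses to one prompt, let
$$f_\theta(\mathbf y)=\frac{\gamma^T}{2\beta}\big(R(y_1)-R(y_2)\big)\big(\Psi_\theta(y_1)-\Psi_\theta(y_2)\big).$$
Given $\theta$ and $\theta'$, draw a fresh prompt, a pair $\mathbf y$ from $q_\theta$ and a pair $\mathbf y'$ from $q_{\theta'}$. All four responses are drawn independently. Set
$$\hat\Lambda=\frac1\beta\sum_{i=1}^2\big[(U_{\theta'}-U_\theta)(y'_i)-(U_{\theta'}-U_\theta)(y_i)\big],$$
$$D=f_{\theta'}(\mathbf y')-f_\theta(\mathbf y')+\big(f_\theta(\mathbf y')-f_\theta(\mathbf y)\big)\tanh(\hat\Lambda/2).$$

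**Lemma 2.** *Suppose Assumption 1 holds and $\|\theta-\theta'\|\le\rho\le1$. There is a random vector $\Xi$, in the span of the scores of the four responses at $\theta$ and $\theta'$, such that*
$$E[D+\Xi]=\nabla J(\theta')-\nabla J(\theta),\qquad\|D\|=O(\rho),\qquad\|\Xi\|=O(\Delta\rho).$$
*The same holds for the target $\nabla J(\theta)$, with $D=f_\theta(\mathbf y)$, $\rho=1$, and the two scores of $\mathbf y$ at $\theta$.*

The learner cannot compute $\Xi$, but it knows a span containing it.

**Splitting.** Fix $\epsilon\in\{1/2,1/4,\dots\}$ and let $\epsilon_\rho=\epsilon\rho^{1/12}$. The routine Split takes a scale $\rho$ and a target $z$ as in Lemma 2, possibly averaged over a random $\theta'$. It makes $\lceil\rho^2/\epsilon_\rho^2\rceil$ independent draws. It returns the average $\bar D$ of $D$, and the span $\mathcal W$ of the scores in the first $\lfloor\Delta^2\rho^2/\epsilon_\rho^2\rfloor$ draws.

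**Probing.** Write $\Pi_{\mathcal V}$ for orthogonal projection onto $\mathcal V$. The routine $\mathrm{Probe}(\theta,\mathcal V,\rho)$ estimates $\Pi_{\mathcal V}\nabla J(\theta)$. It returns $0$ if $\mathcal V=\{0\}$. Otherwise it proceeds as follows.

1. Let $\hat g$ be the average of $\lceil(\dim\mathcal V)^2/(\rho\epsilon_\rho)^2\rceil$ independent copies of $(\dim\mathcal V/\rho)\gamma^TR\,e$. Here $e$ is a uniform unit vector in $\mathcal V$, and $R$ comes from a fresh prompt and a rollout at $\theta+\rho e$.
2. Run Split at scale $\rho$ on the target $E\nabla J(\theta')-\nabla J(\theta)$, where $\theta'-\theta$ is uniform in the ball of radius $\rho$ in $\mathcal V$. Put $\mathcal V'=\Pi_{\mathcal V}\mathcal W$.
3. Return $(\Pi_{\mathcal V}-\Pi_{\mathcal V'})(\hat g-\bar D)+\mathrm{Probe}(\theta,\mathcal V',\rho/2)$.

Small perturbations give noisy estimates, so the recursion uses them only in correspondingly small subspaces.

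**Algorithm 1** (reward shaping with nested probes). Start at $\theta_0=0$. For $k=0,\dots,\epsilon^{-2}-1$:

1. If $1/\epsilon$ divides $k$, set $\rho=1$ and $g^-=0$, and run Split on $\nabla J(\theta_k)$.
2. Otherwise let $2^i$ be the largest power of two dividing $k$. Set $\rho=2^i\epsilon$ and $g^-=g_{k-2^i}$, and run Split on $\nabla J(\theta_k)-\nabla J(\theta_{k-2^i})$.
3. Set $g_k=(I-\Pi_{\mathcal W})(g^-+\bar D)+\mathrm{Probe}(\theta_k,\mathcal W,\rho)$.
4. Set $\theta_{k+1}=\theta_k+\epsilon g_k/\|g_k\|$, with $0/0=0$.

Output a uniformly random iterate among the half with the smallest $\|g_k\|$.

## 6 Theoretical analysis

All statements in this section use the setting of Section 4, including Assumption 1. The proofs are in Appendix A.

**Theorem 1 (upper bound).** *Algorithm 1 uses $O(\epsilon^{-3}+\Delta^4\epsilon^{-7})$ independent rollouts and achieves $E\|\nabla J(\hat\theta)\|^2=O(\epsilon^2)$. Hence*
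$$\mathcal E(K,\gamma)=O\big(K^{-2/3}+\Delta^{8/7}K^{-2/7}\big).$$

**Theorem 2 (lower bound).** *For all sufficiently large $K$, uniformly over $\gamma\in[\gamma_0,1]$:*

*(a) $\mathcal E(K,\gamma)=\Omega\big((K\log K)^{-2/3}\big)$.*

*(b) If $\Delta\ge K^{-1/3}\log^2K$, then $\mathcal E(K,\gamma)=\Omega\big(\Delta^{8/7}(K\log K)^{-2/7}\big)$.*

*The hard instances have two prompts and a vocabulary of size at most $K^7$. In particular, Theorem 1 is tight within a factor $O(\log^3K)$.*

To explain the exponent in (b), consider a target gradient norm $\eta$. The instance has a path with about $1/\eta$ locks, and each lock has a secret key of $n\approx\Delta^2/\eta^2$ bits. A key is stored as a correlation between two continuations of one prefix, and a rollout sees only one of them. Perturbing the reward exposes $O(\Delta^2/n^2)$ nats per rollout. Opening all the locks therefore takes about $\eta^{-1}n^3/\Delta^2=\Delta^4\eta^{-7}$ rollouts.

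**Theorem 3 (single loop).** *Fix $\gamma<1$. For large $K$, every learner with $K$ single-loop rollouts has $E\|\nabla J(\hat\theta)\|^2=\Omega((K\log K)^{-2/7})$ on some instance. Here the constants may depend on $\gamma$.*

**Theorem 4 (forking).** *With $K$ forked rollouts, the minimax value of $E\|\nabla J(\hat\theta)\|^2$ is $O(K^{-2/3})$ and $\Omega((K\log K)^{-2/3})$, uniformly over $\gamma\in[\gamma_0,1]$.*

**Remark on the guarantee for RESHAPE.** Taking $\hat\theta$ to be a random iterate makes these bounds apply to the average in [1, Theorem 1]. The constant in that theorem contains a factor $\sqrt{|\mathcal S||\mathcal A|}$, so our growing instances do not contradict its statement for one fixed instance. However, that factor enters its proof only through the policy tracking error. With an exact lower level, the same proof would give $\tilde O(K^{-1/2})$ independently of the vocabulary, which Theorem 2 excludes for fixed $\gamma<1$. The step responsible is equality (c) in [1, Appendix A.6], which treats the cross-rollout estimator as unbiased.

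## 7 Conclusion

In the rollout model of Section 4, reaching hyper-gradient norm $\epsilon$ takes $\tilde\Theta(\epsilon^{-3}+(1-\gamma)^4\epsilon^{-7})$ independent rollouts. Up to logarithms, restricting to independent rollouts costs nothing until $\epsilon$ reaches $1-\gamma$. Beyond that point it costs a factor $((1-\gamma)/\epsilon)^4$, which disappears if the discount is removed or rollouts may fork.

## A Proof

### A.1 Preliminary theoretical results

We use four standard facts.

**(F1) Moreau envelope** ([23] and Danskin's theorem). Let $G$ be the maximum of a compact family of $C^2$ functions whose values and gradients are jointly continuous and whose Hessian norms are at most $\Lambda$. For $\lambda\le1/(2\Lambda)$, put
$$\bar G(p)=\min_{p'}\{G(p')+\|p-p'\|^2/(2\lambda)\}.$$
The minimizer $\hat p$ is unique, and $\nabla\bar G(p)=(p-\hat p)/\lambda$ is $O(1/\lambda)$-Lipschitz. This gradient is a convex combination of the gradients at $\hat p$ of the *active* functions, namely those attaining $G(\hat p)$.

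**(F2) Spherical caps.** A uniform point on a centered sphere in $\mathbb R^k$ lies within half the radius of a fixed subspace of dimension at most three with probability at most $6e^{-k/8}$. Indeed, one of three orthonormal coordinates must have magnitude at least half the radius, and each such cap has measure at most $e^{-k/8}$ [25].

**(F3) Information on the cube.** Let $u$ be uniform on a discrete cube, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. If a finite-valued variable $b$ has conditional law $P_u$, then
$$I(u;b)\le\tfrac12\sum_iE\,\mathrm{KL}(P_u\|P_{u^{(i)}}).$$
To see this, apply $\mathrm{Ent}(f^2)\le\frac12\sum_iE(f(u)-f(u^{(i)}))^2$ [24] to $f=\sqrt{P_u(b)}$. Then sum over $b$ and use $\sum_b(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$.

**(F4) Fano's inequality.** Suppose an event has probability at most $p$ under the product of the laws of two variables. Under their joint law it has probability at most $(I+\log2)/\log(1/p)$, where $I$ is their mutual information.

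### A.2 Proof of Lemmas 1 and 2

Backward induction in (1) gives $\nabla V_\theta(s)=E[\Psi_\theta|s]$. Hence
$$\nabla\log q_\theta(a_t|s_t)=\big(E[\Psi_\theta|s_{t+1}]-E[\Psi_\theta|s_t]\big)/\beta_t.\tag{2}$$
Put $c_t=E\operatorname{Cov}(R,\Psi_\theta|S_t)=E[R(\Psi_\theta-E[\Psi_\theta|S_t])]$, so that $c_{T+1}=0$. The likelihood-ratio formula gives $\nabla J=\gamma^T\sum_t(c_t-c_{t+1})/\beta_t$. Summation by parts proves Lemma 1.

We also have $c_t=E[(R-E[R|S_t])\Psi_\theta]$, so
$$\nabla J(\theta)=Ef_\theta(\mathbf y)+E[b_\theta\Psi_\theta],\qquad b_\theta=\frac1\beta\sum_{t\ge1}\varpi_t\big(R-E^{q_\theta}[R|S_t]\big).$$
By (2), the values $V_\theta(s)$ and all conditional log-likelihoods under $q_\theta$ are $O(1)$-Lipschitz in $\theta$. Thus $b_\theta$ is $O(\Delta)$ and is $O(\Delta)$-Lipschitz. Taking $\Xi=(b_\theta\Psi_\theta)(y_1)$ proves the last sentence of Lemma 2.

For the difference, let
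$$\Lambda=\log\frac{q_\theta(\mathbf y)q_{\theta'}(\mathbf y')}{q_\theta(\mathbf y')q_{\theta'}(\mathbf y)}.$$
Given the prompt and the unordered pair $\{\mathbf y,\mathbf y'\}$, the two orders have odds $e^\Lambda:1$. Consequently, multiplying $f_\theta(\mathbf y')-f_\theta(\mathbf y)$ by $\tanh(\Lambda/2)$ preserves its expectation.

Since $1/\beta_t=1/\beta+O(\Delta)$, telescoping (1) gives
$$\log\frac{q_{\theta'}(y|x)}{q_\theta(y|x)}=\frac{(U_{\theta'}-U_\theta)(y)-(V_{\theta'}-V_\theta)(x)}{\beta}+O(\Delta\rho).$$
The prompt term cancels in $\Lambda$, so $|\Lambda-\hat\Lambda|=O(\Delta\rho)$. Also $|\hat\Lambda|=O(\rho)$, which gives $\|D\|=O(\rho)$. The vector
$$\Xi=\big(f_\theta(\mathbf y')-f_\theta(\mathbf y)\big)\big(\tanh\tfrac\Lambda2-\tanh\tfrac{\hat\Lambda}2\big)+\Big(\frac{q_{\theta'}}{q_\theta}b_{\theta'}\Psi_{\theta'}-b_\theta\Psi_\theta\Big)(y_1)$$
has the required mean, span and norm. In particular, $\nabla J$ is $O(1)$-Lipschitz. ∎

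### A.3 Proof of Theorem 1

Errors below are root mean square errors, conditional on the inputs of the routine.

**Split.** The vector $\bar D$ estimates $ED$ with error $O(\epsilon_\rho)$. Let $N=\lfloor\Delta^2\rho^2/\epsilon_\rho^2\rfloor$. If $N\ge1$, the average of the first $N$ copies of $\Xi$ lies in $\mathcal W$ and estimates $E\Xi$ with error $O(\epsilon_\rho)$. If $N=0$, then $\|E\Xi\|=O(\epsilon_\rho)$. In either case,
$$E\operatorname{dist}(z-\bar D,\mathcal W)^2=O(\epsilon_\rho^2).\tag{3}$$

**Probe.** By the divergence theorem [20], $E\hat g=\Pi_{\mathcal V}E\nabla J(\theta')$, and $\hat g$ has error $O(\epsilon_\rho)$ about this mean. The error of a call equals the error of its recursive call plus
$$(\Pi_{\mathcal V}-\Pi_{\mathcal V'})\big[(\hat g-E\hat g)+(z-\bar D)\big].$$
The projection $\Pi_{\mathcal V}-\Pi_{\mathcal V'}$ annihilates $\mathcal W$, so (3) bounds this term by $O(\epsilon_\rho)$. The recursion stops once $\Delta\rho<\epsilon_\rho$. The errors decrease geometrically, so their sum is $O(\epsilon_\rho)$.

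A nontrivial call at scale $\rho$ has $1\le\dim\mathcal V=O(\Delta^2\rho^2/\epsilon_\rho^2)$. Its own cost is therefore
$$O\big(\rho^2/\epsilon_\rho^2+\Delta^4\rho^2/\epsilon_\rho^6\big)=O\big(\rho^{11/6}\epsilon^{-2}+\Delta^4\rho^{3/2}\epsilon^{-6}\big).\tag{4}$$
The recursive costs also decrease geometrically.

**The outer loop.** An iteration at scale $\rho$ costs at most (4), and there are at most $1/(\epsilon\rho)$ such iterations. Summing over dyadic $\rho\le1$ gives $O(\epsilon^{-3}+\Delta^4\epsilon^{-7})$ rollouts.

Let $e_k=g_k-\nabla J(\theta_k)$. By (3) and the bound for Probe, the error of $g_k$ exceeds that of $g^-$ by at most $O(\epsilon_\rho)$. The scales strictly increase along the chain $k,k-2^i,\dots$, which ends at scale one. Hence $E\|e_k\|^2=O(\epsilon^2)$.

Smoothness gives $J(\theta_{k+1})\ge J(\theta_k)+\epsilon\|g_k\|-\epsilon\|e_k\|-O(\epsilon^2)$. Since $0\le J\le1$, summing yields
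$$\operatorname{avg}_k\|g_k\|\le O(\epsilon)+\operatorname{avg}_k\|e_k\|.$$
Every index in the selected half has $\|g_k\|\le2\operatorname{avg}_k\|g_k\|$. Restricting to that half at most doubles the average of $\|e_k\|^2$. Thus $E\|\nabla J(\hat\theta)\|^2=O(\epsilon^2)$. Taking $\epsilon\asymp K^{-1/3}+\Delta^{4/7}K^{-1/7}$ finishes the proof. ∎

### A.4 The hard instances

Notation introduced from here on is local to the lower bound. We build an *open* instance for Theorem 2(a) and a *concealed* instance for Theorem 2(b).

| | $a$ | key length $n$ | label budget $N$ |
|---|---|---|---|
| open | $1$ | $\lceil C_1(K\log K)^{2/3}\rceil$ | $\lfloor cn\rfloor$ |
| concealed | $\Delta$ | $\lceil C_1(\Delta^3K\log K)^{2/7}\rceil$ | $\lfloor cn^3/\Delta^2\rfloor$ |

Set $A=10^6$, $\sigma=10^{-4}$, $\delta=10^{-3}$, and
$$\eta=\frac a{\sqrt n},\quad m=\lceil100\log K\rceil,\quad B=\frac1{8m\eta},\quad L=\Big\lfloor\frac{\kappa B}{2A}\Big\rfloor,\quad M=2K^6.$$
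The small constants $\kappa$ and $c$ are chosen below, and the constant in $O(\kappa)$ never depends on $\kappa$. We then choose $C_1\ge1$ large enough that $K\le N(L-1)/2$.

For large $K$ we have $\log^2K\le n\le K$, $K^{-1}\le\eta\le K^{-1/7}$, $2\le L\le K/2$ and $\eta L=o(1)$. All limits are as $K\to\infty$, uniformly in $\gamma$.

The parameter is $\theta=(\omega,v)\in\mathbb R^{2m}\times\mathbb R^n$. The vocabulary is $[L]\times[M]$, and there are two equally likely prompts. A binary choice means a choice between two fixed halves of the vocabulary, with both models uniform within each half. At positions not described below, both models are uniform and the token does not affect $R$.

**Local coordinates.** For each lattice point $Bk$ with $k\in\mathbb Z^{2m}$, fix $m$ coordinates on which $(-1)^{k_i}$ has a common value $\varsigma$. Write the offset of $\omega$ from a nearest lattice point as $(w,w^\perp)$. Here $w=(w_0,w')\in\mathbb R\times\mathbb R^{m-1}$ collects the selected coordinates.

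Let $\chi\in[0,1]$ be a fixed smooth function of $\|(w,w^\perp)\|/B$ that equals one on $[0,1/4]$ and zero on $[1/3,\infty)$. Define
$$\tau=\chi w_0,\qquad p_j\propto\exp\big(-\sqrt{1+(\tau-j)^2}\big),\qquad\sum_{j=1}^Lp_j=1.$$
Each $\log p_j$ has $O(1)$ first and second derivatives. If $|j-\tau|\le3$, then $p_j\ge e^{-\sqrt{10}}(1-e^{-1})/2>10\delta$.

**Keys and types.** Draw independent uniform keys $u_1,\dots,u_L\in\{\pm n^{-1/2}\}^n$. Independently give each token $(j,\nu)$ a *type* $(h,b)$. The feature $h$ is uniform on $\{\pm1\}^n$, and the label $b\in\{0,1\}$ satisfies
$$\Pr(b=1\mid h)=\tfrac12(1+\sin\langle u_j,h\rangle).$$
We call $j$ the group of the token. Independence of the coordinates of $h$ gives
$$E\sin\langle u,h\rangle=0,\qquad E[h\sin\langle u,h\rangle]=c_nu,\qquad c_n=\sqrt n\,\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\asymp1.\tag{5}$$

Let $\mathbf s=\sin(\sqrt n\,v)$ and $\mathbf c=\cos(\sqrt n\,v)$ coordinatewise, and let $\phi_h=\langle h,\mathbf s\rangle/(2n)$. The value, gradient and Hessian of $\phi_h$ all have norm at most $1/2$. Also $E\phi_h^2=\|\mathbf s\|^2/(4n^2)\le1/(4n)$.

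**Answer states.** Put $\alpha=1/\beta_2>1$ and $\lambda=e^{\alpha\gamma^T}$. An *answer state* is a state $s_2$ all of whose completions have $R=b$, where $b$ is the label of the first token. We choose the two models there so that its value does not depend on $b$.

For $r\in(0,1/2]$ and $k>0$, let $r'>r$ solve $\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(r'))=k$, and put
$$Z(r,k)=r^{1-\alpha}r'^{\alpha}+(1-r)^{1-\alpha}(1-r')^\alpha.$$
This function is continuous and increasing in $k$, and it tends to infinity as $r\to0$. Hence some $r_0$ satisfies $Z(r_0,1)=\lambda Z(1/2,1+\gamma^T)$.

At an answer state, $\pi_{\rm ref}$ and $\pi_\theta$ make a binary choice with probabilities $r$ and $r'$ respectively. Use $(r,k)=(r_0,1)$ if $b=0$, and $(r,k)=(1/2,1+\gamma^T)$ if $b=1$. For either label, the remaining value is $\beta_2\log Z(r_0,1)$ under the optimal policy and $-1$ under $\pi_{\rm ref}$. Put $Y=Z(r_0,1)^\gamma$, so $Y\asymp1$.

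**The key prompt.** The reference model is uniform on the first token.

In the open instance, $\pi_\theta(j,\nu)\propto(p_j(1+\phi_h))^\beta$, and every second token leads to an answer state. Put $\Gamma(\phi)=W(\phi)=1+\phi$.

In the concealed instance, $\pi_\theta(j,\nu)\propto p_j^\beta$. Under both models the second token is a fair binary choice between an answer state and a *feature state*. At a feature state, $\pi_{\rm ref}$ is uniform and $\pi_\theta$ gives mass $(1-\phi_h)/2$ to the first half. The response is correct exactly when that half is chosen. Put
$$X(\phi)=\Big(\frac{\lambda(1-\phi)^\alpha+(1+\phi)^\alpha}2\Big)^\gamma,\qquad\Gamma=(X+Y)^\gamma,\qquad W=Y(X+Y)^{-\Delta}.$$

In both instances, (1) gives
$$q_\theta(j,\nu)\propto p_j\Gamma(\phi_h),\qquad q_\theta(\text{answer state}\mid j,\nu)=W(\phi_h)/\Gamma(\phi_h).\tag{6}$$
On $[-1/2,1/2]$, the functions $\Gamma$ and $W$ are smooth and of order one, and $|W'|,|W''|=O(a)$. Moreover $W'(0)\asymp a$. In the concealed case this holds because $-X'(0)\asymp1$.

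Let $\tilde H(\theta)$ be the success probability of $q_\theta$ on this prompt. By (6),
$$\tilde H=\frac{\sum_jp_j\operatorname{avg}_\nu[\Sigma(\phi_h)+bW(\phi_h)]}{\sum_jp_j\operatorname{avg}_\nu\Gamma(\phi_h)}.$$
Here the smooth function $\Sigma$ is the weight of correct completions through feature states, and $\Sigma=0$ in the open instance. Replacing averages by expectations gives
$$H=H_0(v)+\sum_jp_jH_j(v),\qquad H_j=\frac{E[W(\phi_h)\sin\langle u_j,h\rangle]}{2E\Gamma(\phi_h)}.$$
The function $H_0$ does not depend on the keys. It has $O(1)$ first and second derivatives, and $H_0(v)-H_0(0)=o(1)$.

**Claim 1.** *With probability $1-o(1)$, $\sup_\theta\|\nabla\tilde H-\nabla H\|=o(\eta)$. Moreover, let $\zeta=2c_nW'(0)/(a\Gamma(0))\asymp1$, and write $\odot$ for the coordinatewise product. Then*
$$|H_j|=O(\eta\|\mathbf s\|/\sqrt n),\qquad\nabla H_j=\tfrac18\eta\zeta\,\mathbf c\odot u_j+o(\eta).$$

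*Proof.* Consider the two summands averaged in $\tilde H$, and their $\phi$-derivatives multiplied by a coordinate $h_i$. As functions of $\mathbf s\in[-1,1]^n$, they are bounded and $O(1)$-Lipschitz in the supremum norm. Take a grid of mesh $K^{-2}$, which has $e^{O(K\log K)}$ points. By Hoeffding's inequality, a given average deviates by $K^{-2}$ at a given point with probability $e^{-\Omega(K^2)}$. So with probability $1-o(1)$, all averages are uniformly within $O(K^{-2})$ of their means. The first assertion follows from $\nabla\phi_h=h\odot\mathbf c/(2\sqrt n)$ and $\sum_j\|\nabla p_j\|=O(1)$.

The bound on $H_j$ follows from (5) and $|W(\phi)-W(0)|=O(a|\phi|)$. For the gradient, use Bessel's inequality $\|E[hg(h)]\|^2\le Eg(h)^2$. It gives
$$E[W'(\phi_h)h\sin\langle u_j,h\rangle]=W'(0)c_nu_j+O(a/\sqrt n),\qquad\|\nabla E\Gamma(\phi_h)\|=O(n^{-1/2}).$$
Since $E\Gamma(\phi_h)=\Gamma(0)+o(1)$, the quotient rule completes the proof. ∎

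**The path and its locks.** Let $e_0=0$, and draw $e_1,\dots,e_L$ independently and uniformly from the sphere of radius $1/10$ in $\mathbb R^{m-1}$. Let $P:[0,L]\to\mathbb R^m$ interpolate the points $P(j)=(j,e_j)$ linearly. For $t>0$, the vector $P(t)$ makes an angle of at most $0.1$ radians with the first axis. The velocity $\dot P$ makes an angle of at most $0.2$ with that axis, and $1\le\|\dot P\|\le2$.

Define
$$\psi(v)=\frac{\mathbf s\odot\mathbf c}{\sqrt{\zeta^2+\|\mathbf s\odot\mathbf c\|^2}},\qquad\ell_j(v)=\ell(\langle u_j,\psi(v)\rangle).$$
Here $\ell:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,2\delta]$, and equals zero on $[3\delta,\infty)$. A parameter *hits key $j$* if $\langle u_j,\psi(v)\rangle>\delta$. Since $\sqrt n\le1/\eta$, the first two derivatives of $\psi$ and of $\ell_j$ are $O(1/\eta)$ and $O(1/\eta^2)$.

For $j\in[L]$, $s\in[0,1]$ and $t=j-1+s$, define a *piece* of segment $j$ by
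$$g_{j,s}(z,v)=A(t+1)-A^2\eta(1-s)\ell_j(v)-\frac{\|z-P(t)\|^2}{\eta(s+\sigma)}.$$
Let $G$ be the maximum of zero and all pieces. Every piece has Hessian norm $O(1/\eta)$ and $v$-gradient $O(1)$. A piece can be nonnegative only if
$$\|z-P(t)\|\le r_*:=\sqrt{2A\eta(L+1)}=o(1).$$

Let $\bar G$ be the envelope in (F1), taken jointly in both variables, with parameter $\varepsilon_0\eta$. Denote the minimizer for $(w,v)$ by $(z,\hat v)$, with $z=(z_0,z')$. By (F1), $\|v-\hat v\|=O(\varepsilon_0\eta)$. Fix the constant $\varepsilon_0$ small enough that (F1) applies and
$$\|\psi(v)-\psi(\hat v)\|\le\delta.\tag{7}$$
This remains valid if segments are removed or a lock is replaced by the constant one. We have $0\le\bar G\le G\le\kappa B$, and $\bar G$ vanishes near any point with $\|w\|\ge L+1$.

**The path prompt.** Let $Q(\xi)=(-1)^k(\frac18-\frac12(\xi-k)^2)$ for $|\xi-k|\le\frac12$ and $k\in\mathbb Z$. Its derivative is $1$-Lipschitz, and $|Q'(\xi)|=\operatorname{dist}(\xi,\mathbb Z)$. Define
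$$F=\frac{\eta}{8\sqrt n}\sum_{i=1}^n\cos(\sqrt n\,v_i)+\eta B\sum_{i=1}^{2m}Q(\omega_i/B)+\kappa\eta\varsigma\chi\cdot\Big(\bar G(w,v)-\sqrt{\eta^2+\|w\|^2}\Big).$$
The three terms are bounded by $1/8$, $1/32$ and $o(1)$. By (F1) and the bounds above, each is $O(1)$-Lipschitz with an $O(1)$-Lipschitz gradient.

On the path prompt, the first token is a binary choice that determines correctness, and $\pi_{\rm ref}$ is uniform. Give the correct half the log-odds
$$\beta\operatorname{logit}\big(\tfrac12+F-H_0(v)+H_0(0)\big)-\gamma^T$$
under $\pi_\theta$. By (1), the success probability of $q_\theta$ is $\frac12+F-H_0(v)+H_0(0)$, which lies in $[1/4,3/4]$.

All log-probabilities of $\pi_\theta$ on both prompts are $O(1)$-Lipschitz with $O(1)$-Lipschitz gradients. Rescaling $\theta$ by a constant therefore gives Assumption 1 with the prescribed $C$ and $\bar C$. This changes gradient norms by a constant factor, and we suppress it. On the event in Claim 1,
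$$\nabla J=\tfrac12\gamma^T\nabla\Phi+o(\eta),\qquad\Phi:=F+\sum_jp_jH_j.\tag{8}$$

### A.5 Intermediate theoretical results

We show that a small gradient occurs only at the end of the path, that reaching the end requires every key, and that the keys are expensive.

**Claim 2.** *Suppose $|\langle u_i,u_j\rangle|\le\delta$ for all $i\ne j$. If $\kappa$ is a small enough constant and $K$ is large, then $\|\nabla\Phi(\theta)\|\le\kappa\eta/200$ implies $\|w-P(L)\|\le0.01$.*

*Proof.* **The nearby locks are open.** Put $\bar u=\sum_jp_ju_j$. The bound on $\nabla_v\Phi$ and Claim 1 give
$$\mathbf s=\zeta\,\mathbf c\odot\bar u+O(\kappa).$$
Thus $\|\mathbf s\|=O(1)$. Multiplying by $\mathbf c$ and using $\|\bar u\|_\infty\le n^{-1/2}$ gives $\mathbf s\odot\mathbf c=\zeta\bar u+O(\kappa)$. Hence $\psi(v)=\bar u/\sqrt{1+\|\bar u\|^2}+O(\kappa)$. For $|j-\tau|\le3$ we obtain
$$\langle u_j,\psi(v)\rangle\ge9\delta/\sqrt2-O(\kappa)\ge4\delta.$$
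By (7), $\ell_j(\hat v)=0$ for these $j$.

**The cutoff is inactive.** Since $\|\mathbf s\|=O(1)$, Claim 1 gives $H_j=o(\eta)$. Therefore $\|\nabla_\omega F\|\le\kappa\eta/100$. The $w^\perp$-gradient of the third term of $F$ is $O(\kappa\eta)$, which forces $\|w^\perp\|=O(\kappa B)$. If $\|w\|\ge L+1$, then $\bar G$ vanishes locally and the same argument gives $\|w\|=O(\kappa B)$. This bound is immediate if $\|w\|<L+1$.

For small $\kappa$, it follows that $\chi=1$ locally and $\tau=w_0$. The vector $\xi=\nabla_w\bar G(w,v)$ then satisfies
$$\Big\|\xi-\frac{w}{\sqrt{\eta^2+\|w\|^2}}-\frac w{\kappa B}\Big\|\le0.01.\tag{9}$$
In particular, $\|w-z\|=\varepsilon_0\eta\|\xi\|=O(\eta)$.

**The active pieces.** Evaluate all pieces at $\hat v$. At most two consecutive segments are active at $z$. Each active segment and its successor have index within three of $w_0$, so their locks vanish. An active piece $(j,s)$ has $z$-gradient
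$$\xi_j=\frac{2(P(t)-z)}{\eta(s+\sigma)}.$$
The function $g_{j,s}(z)$ is jointly concave in $(z,s)$. Optimality of $s$ therefore gives, for $g_j=\max_sg_{j,s}$ and every $\tilde z$,
$$g_j(\tilde z)\le g_j(z)+\langle\xi_j,\tilde z-z\rangle.\tag{10}$$
Any other active piece of segment $j$ touches this affine bound from below at $z$, so it has the same gradient.

*Case 1: $G(z,\hat v)>0$.* Here $\|w\|\le L+1$, so (9) gives $\|\xi\|\le2$. Let $(j,s)$ be an active piece with the smallest $j$, and put $d=\|z-P(t)\|$. Each active segment has value at least $A(j+1)$ at $P(j)$. Since $\xi$ is a convex combination of their gradients, (10) gives
$$2\big(d+2(1-s)\big)\ge\langle\xi,P(j)-z\rangle\ge A(1-s)+\frac{d^2}{2\eta}.$$
Thus $d\le4\eta$ and $(A-4)(1-s)\le8\eta$, so $\|z-P(j)\|\le5\eta$. If $j<L$, then
$$g_{j+1,\eta}(z)\ge A(j+1)+A\eta-49\eta/\sigma>A(j+1)\ge G(z,\hat v),$$
which is impossible. Hence $j=L$, and the conclusion of the claim holds.

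*Case 2: $G(z,\hat v)=0$.* We derive a contradiction. From $g_{1,0}(z)\le0$ we get $\|z\|\ge\sqrt\eta$. By (9), $\xi$ is nonzero and makes an angle of at most $0.02$ with $z$. By (F1), it is a nonnegative combination of the gradients of one or two active segments.

Suppose only segment $j$ is active, with piece $(j,s)$. Then $P(t)-z$ is a positive multiple of $\xi$. So $P(t)=z+(P(t)-z)$ is nonzero and within angle $0.02$ of $\xi$. It follows that $\xi_j$ is within angle $0.32$ of $\dot P$.

If $s=0$, then $j\ge2$ and the wider piece $(j-1,1)$ is strictly larger at $z$. Hence $s>0$ and $\partial_sg_{j,s}(z)\ge0$. These facts give
$$0.9\|\xi_j\|\le\langle\xi_j,\dot P\rangle\le A+\eta\|\xi_j\|^2/4.$$
But $g_{j,s}(z)=0$ implies $\|\xi_j\|^2\ge2A/\eta\to\infty$, while $\eta\|\xi_j\|\le2r_*/\sigma\to0$. This is a contradiction.

Suppose instead that segments $j$ and $j+1$ are both active. The active piece $(j+1,s)$ has $s\le2r_*$. Combining $g_{j+1,s}(z)=0$ with $g_{j,1}(z)\le0$ gives
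$$\|z-P(j+s)\|\le0.02\,\|z-P(j)\|.$$
So $z-P(j)$ is within angle $0.03$ of the velocity on segment $j+1$. Also $z$ is within angle $0.11$ of the first axis. Therefore $\langle\xi,z-P(j)\rangle>0$. But (10) at $\tilde z=P(j)$ gives $\langle\xi,P(j)-z\rangle\ge0$, again a contradiction. ∎

**Claim 3.** *With probability $1-o(1)$ the following implication holds. If the output satisfies $\|w-P(L)\|\le0.01$, then each of the keys $2,\dots,L$ was hit by a queried parameter.*

*Proof.* Condition on the keys and types. Fix $1\le j<L$, and condition also on $e_1,\dots,e_j$. Let $G^{(j)}$ be $G$ with the segments after $j$ removed.

Consider a fixed $(w,v)$ that does not hit key $j+1$. Let $(z,\hat v)$ be its minimizer for $G^{(j)}$. By (7), $\ell_{j+1}(\hat v)=1$. Since $G\ge G^{(j)}$, the two envelopes have the same value and gradient at $(w,v)$ unless some piece $(i,s)$ with $i>j$ exceeds $G^{(j)}$ at $(z,\hat v)$. Such a piece has $d=\|z-P(i-1+s)\|\le r_*$.

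If $i\ge j+2$, then one of $e_{i-1},e_i$ lies within $2r_*$ of the span of $z'$ and the other.

If $i=j+1$, then $d<s/20$. Indeed, otherwise $s\le20d=o(1)$ and $\|z-P(j)\|\le41d$, so
$$g_{j+1,s}-g_{j,1}\le20Ad-\frac{A^2\eta}2-\frac{(5000-41^2)d^2}{\eta}<0.$$
Hence $e_{j+1}$ lies within $1/20$ of the span of $z'$ and $e_j$.

In both cases some $e_i$ with $i>j$ lies within $1/20$ of the span of $z'$ and its neighbors $e_{i\pm1}$. By (F2), this has probability at most $6Le^{-(m-1)/8}$.

Now run the learner with $G^{(j)}$ in place of $G$, using the same randomness. Its queries and output are independent of $e_{j+1},\dots,e_L$. Outside an event of probability $6(KL+1)e^{-(m-1)/8}$, two things hold. Every query that misses key $j+1$ has the true values of $F$ and $\nabla F$. The output is farther than $0.01$ from $P(L)$, by (F2) again.

The oracle depends on the path only through $F$ and $\nabla F$. So, outside that event, a true run that never hits key $j+1$ coincides with the modified run, by induction on the rounds. A union bound over $j$ finishes the proof. ∎

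**Claim 4.** *If $c$ is a small enough constant, the probability that all keys $2,\dots,L$ are hit is at most $1/4+o(1)$.*

*Proof.* **Removing repeated prefixes.** In the concealed instance, generate the first token in (6) by rejection sampling. Propose $j\sim p$ and a uniform $\nu$, and accept with probability $\Gamma(\phi_h)/\max\Gamma$. This probability is bounded below. So with probability $1-o(1)$ there are at most $K^2$ proposals, and no index $\nu$ is proposed twice.

We may therefore pass to an experiment in which every proposal has a fresh type and accepted tokens have distinct random indices. In this experiment the group, the branch, and all data from a feature state have laws that do not depend on the keys. An answer state reveals only its label. In group $j$, given the past, this label equals one with probability $(1+\vartheta_{u_j})/2$, where
$$\vartheta_u=\frac{E[W(\phi_h)\sin\langle u,h\rangle]}{EW(\phi_h)}=o(1).$$

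Expand $W(\phi)=W(0)+W'(0)\phi+O(\Delta\phi^2)$. By (5), the constant term contributes zero to the numerator, and the linear term contributes $W'(0)c_n\langle\mathbf s,u\rangle/(2n)$. Flipping one coordinate of $u$ changes both $\langle\mathbf s,u\rangle$ and $\sin\langle u,h\rangle$ by at most $2/\sqrt n$. Since $E\phi_h^2\le1/(4n)$,
$$|\vartheta_u-\vartheta_{u^{(i)}}|=O(\Delta n^{-3/2})\quad\text{for all }\theta,u,i.\tag{11}$$

In the open instance we simply reveal all features $h$ in advance. They are independent of the keys, and by (6) the sampling law of the first token does not depend on the labels.

**One key.** Fix $j$. Consider the run in which $\ell_j$ is replaced by one, stopped just before the $(N+1)$-st label of group $j$ is observed. At a query that misses key $j$, (7) places both envelope minimizers in the region where $\ell_j=1$, so they coincide. Thus this run has the same queries as the unmodified run, up to and including the first hit of key $j$, unless it stops earlier.

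Its queries are functions of at most $N$ labels from group $j$ and of randomness independent of $u_j$. Pad these labels to length $N$ with fair coins. Let $I$ be their mutual information with $u_j$, conditional on that randomness.

In the open instance, $I\le N\log2$. In the concealed instance, the chain rule and (11) bound each divergence in (F3) by $O(N\Delta^2n^{-3})$, so $I=O(N\Delta^2n^{-2})$. In both cases $I=O(cn)$.

By Hoeffding's inequality, $K$ queries independent of $u_j$ hit key $j$ with probability at most $Ke^{-n\delta^2/2}\le e^{-n\delta^2/4}$. For small $c$, (F4) therefore gives
$$\Pr(\text{key }j\text{ is hit and at most }N\text{ labels of group }j\text{ are observed})\le1/8.$$

**All keys.** At most $K\le N(L-1)/2$ labels are observed in total. If keys $2,\dots,L$ are all hit, at least half of the corresponding $L-1$ events occur. By Markov's inequality this has probability at most $1/4$. ∎

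### A.6 Proof of Theorem 2

Since $n\ge\log^2K$, Hoeffding's inequality shows that the keys satisfy the hypothesis of Claim 2 with probability $1-o(1)$. By Claims 3 and 4, the output has $\|w-P(L)\|>0.01$ with probability at least $3/4-o(1)$. Claim 2 and (8) then give $\|\nabla J(\hat\theta)\|=\Omega(\eta)$ with probability at least $1/2$. Hence some fixed instance has $E\|\nabla J(\hat\theta)\|^2=\Omega(\eta^2)$.

Substituting $\eta^2=a^2/n$ proves (a) and (b). If $\Delta<K^{-1/3}\log^2K$, then $\Delta^{8/7}K^{-2/7}\le K^{-2/3}\log^{16/7}K$. In that range, (a) matches Theorem 1 within a factor $O(\log^3K)$. ∎

### A.7 Proof of Theorem 3

Use the concealed instance. On the path prompt, one update produces the exact policy.

On the key prompt, the policy at position two is initially $\pi_{\rm ref}$ and afterwards is optimal for the latest parameter. By construction, the value of an answer state is independent of its label under both of these policies. The policy $\pi_{k+1}$ at position one depends on $\theta_k$ and $\theta_{k-1}$. At position zero it also depends on $\theta_{k-2}$.

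Thus (6) holds for $\pi_{k+1}$, with weights $p_j(\theta_k)$ and with $\Gamma,W$ replaced by positive smooth functions $\Gamma_k,W_k$ of
$$\big(\phi_h(v_k),\phi_h(v_{k-1}),\phi_h(v_{k-2})\big).$$
Arguments with negative indices are omitted. These functions depend on $k$ only through $\min\{k,2\}$, so their derivatives are uniformly bounded.

A Taylor expansion in the three arguments gives (11) with right side $O(n^{-3/2})$. For fixed $\gamma<1$ this has the required order, so Claim 4 holds with $c$ depending on $\gamma$. Claims 1 and 2 concern only the instance, and the proof of Claim 3 is unchanged. Appendix A.6 now applies. ∎

### A.8 Proof of Theorem 4

For the lower bound, use the open instance. A fork from a prompt is an ordinary rollout. A fork from a longer prefix reveals no new label. Claims 3 and 4 therefore hold unchanged.

For the upper bound, draw $t$ with probability $\varpi_t$, a fresh prompt, and a response $y_1$. Then draw a completion $y_2$ of its prefix $s_t$. By Lemma 1, $\tilde f_\theta(\mathbf y)=\gamma^{-T}f_\theta(\mathbf y)$ is a bounded unbiased estimate of $\nabla J(\theta)$.

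Let $\mathsf P_\theta$ be the law of this forked sample, and let $\tilde\theta$ be uniform on the segment $[\theta,\theta']$. Then
$$\nabla J(\theta')-\nabla J(\theta)=E_{\mathsf P_{\theta'}}[\tilde f_{\theta'}-\tilde f_\theta]+E_{\tilde\theta}E_{\mathsf P_{\tilde\theta}}\big[\tilde f_\theta\,\langle\theta'-\theta,\nabla\log\mathsf P_{\tilde\theta}\rangle\big].$$
The vector $\nabla\log\mathsf P_{\tilde\theta}$ is a sum of at most $2(T+1)$ terms of the form (2). One further fork gives a bounded unbiased estimate of each conditional expectation in these terms.

So $O(1)$ rounds give an unbiased estimate $D$ of the difference, with $\|D\|=O(\|\theta'-\theta\|)$. This is the conclusion of Lemma 2 with $\Xi=0$. By Appendix A.3, Algorithm 1 with $\mathcal W=\{0\}$ uses $O(\epsilon^{-3})$ rounds and achieves $E\|\nabla J(\hat\theta)\|^2=O(\epsilon^2)$. ∎

## B Limitations

The results are worst-case statements about stationarity and make no prediction about benchmark accuracy. The hard instances have a vocabulary polynomial in $K$, and the dependence on $T$ and $\beta$ is not optimized. The lower bounds do not cover learners that read the policy's likelihoods, evaluate unsampled responses, or train a second policy on a modified objective. A logarithmic gap remains between the upper and lower bounds.
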